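# Isotonic Projection as a Finite Composition of Relaxed Projections; Optimal Length and Application to Splitting

Claude

*Autonomous unpublished manuscript*

***Abstract*—A monotonicity constraint on a 1-D signal is often split into two simple constraints, one on the odd and one on the even pairs of neighbors. We show that this splitting can be undone exactly. Alternating projections onto the two sets, over-relaxed according to one fixed sequence of parameters in $[1,2[$, reach the Euclidean projection onto the monotone cone after at most $L(L-1)/2+1$ steps, where $L$ is the length of the longest constant block of the solution. For every $L\ge2$ smaller than the signal length, this number is exactly optimal among the schemes whose steps make local corrective transfers within disjoint pairs of neighbors. No factorization into relaxed edge operators exists for partial orders with a branching, nor for the 1-D total variation on three or more samples.**

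***Index Terms*—Proximity operator, splitting, isotonic regression, alternating projections, over-relaxation, finite convergence.**

## I. Introduction

Splitting a monotonicity constraint – Let $N\ge 2$ and $E=\{\boldsymbol x\in\mathbb R^N : x_1\ge\dots\ge x_N\}$. We have $E=E_1\cap E_2$, where

$$E_1=\{\boldsymbol x : x_1\ge x_2,\ x_3\ge x_4,\dots\},\qquad E_2=\{\boldsymbol x : x_2\ge x_3,\ x_4\ge x_5,\dots\}.$$

The projections $P_{E_1}$ and $P_{E_2}$ only average the pairs that are in the wrong order. The projection $P_E$ is usually computed by the Pool Adjacent Violators Algorithm (PAVA) [1], which manages blocks of data-dependent sizes. Pustelnik and Condat [2] compare both options within a primal–dual algorithm for depth estimation. They also prove that

$$\operatorname{prox}_{g+h}=\operatorname{prox}_h\circ\operatorname{prox}_g \tag{1}$$

whenever $h(\boldsymbol x)=\sum_n h_0(x_n)$, with $h_0$ proper, convex and lower semicontinuous, and $g$ is a sum of support functions of differences along the edges of a graph. This includes the indicator function $g=\iota_E$.

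Identity (1) separates the vertex terms from the edge terms, but leaves the edge terms together. We ask whether the factorization can be continued: *is $P_E$ itself a finite composition of relaxed projections onto $E_1$ and $E_2$, and if so, how many factors are needed?*

Finite convergence of projection methods – Dykstra's algorithm [3] converges to the projection onto an intersection. Yang and Barber [4] show that repeatedly averaging violating pairs also converges to $P_E\boldsymbol y$, although not in finite time. Sufficient conditions for Dykstra's algorithm and alternating projections to stop almost immediately are given in [5]. Over-relaxation has long been known to produce finite termination [6], but at some feasible point, which need not be the nearest one.

Exact averaging – For the *linear* problem of computing a mean, finite schemes are known. On a chain, $N-1$ local steps suffice [7], and a pairwise scheme for rings is given in [8]. One stage of our algorithm, with its positive parts removed, is essentially the latter scheme folded onto a chain. The weights $k/(k+1)$ also occur in the perfect shuffles of Angel and Holroyd [9]. In isotonic regression, however, the blocks to be averaged are unknown. They grow and merge during the iterations, and an excessive transfer across an edge can never be taken back.

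Contribution – Section II gives an explicit factorization of $P_E$ and determines the minimal length. To our knowledge, both results are new. Section III shows that the property fails for two other natural members of the class of [2]. Section IV returns to depth estimation.

## II. New Results

For $1\le j<N$, the edge $j$ joins the vertices $j$ and $j+1$. We set $\delta_j(\boldsymbol x)=x_{j+1}-x_j$ and say that the edge is *violated* if $\delta_j>0$. A *transfer* of amount $\varphi$ on this edge replaces $(x_j,x_{j+1})$ by $(x_j+\varphi,x_{j+1}-\varphi)$. A *block* of a signal is a maximal set of consecutive vertices on which it is constant.

We define

$$(k_i)_{i\ge1}=(1,\ \ 1,2,\ \ 1,2,3,\ \ 1,2,3,4,\ \dots),\qquad K_\ell=\frac{\ell(\ell-1)}2+1 .$$

Let $(C_i)_{i\geq 1}$ alternate between $E_1$ and $E_2$, starting with either set. We consider the iteration

$$\boldsymbol x^{[0]}=\boldsymbol y,\qquad \boldsymbol x^{[i]}=T_i\boldsymbol x^{[i-1]},\qquad T_i=\mathrm{Id}+\frac{2k_i}{k_i+1}\,(P_{C_i}-\mathrm{Id}). \tag{2}$$

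Thus, step $i$ transfers $\frac{k_i}{k_i+1}\delta_j^+$ on every edge $j$ of one parity, where $\delta^+=\max(\delta,0)$. There is no auxiliary variable, and the parameters depend neither on $\boldsymbol y$ nor on $N$.

**Proposition II.1** *Let $\boldsymbol y\in\mathbb R^N$. On every block of $P_E\boldsymbol y$ with $\ell$ vertices, $\boldsymbol x^{[i]}$ coincides with $P_E\boldsymbol y$ for all $i\ge K_\ell$. In particular,*

$$P_E=T_{K_N}\circ\dots\circ T_2\circ T_1. \tag{3}$$

Over-relaxation is necessary when $N\ge3$. Indeed, with relaxation parameters in $]0,1]$ and a strictly increasing $\boldsymbol y$, the differences $\delta_j$ remain nonnegative and never all vanish.

To assess the length of (3), we allow a much larger class of methods.

**Definition II.2** *A local scheme of depth $K$ consists of $K$ steps. Step $i$ has a prescribed set $J_i$ of edges, no two of which share a vertex. On each $j\in J_i$, it transfers $\varphi_{i,j}(x_j,x_{j+1})$, where $\varphi_{i,j}\colon\mathbb R^2\to[0,+\infty[$ is any function that vanishes when $x_j\ge x_{j+1}$.*

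This covers relaxed projections with arbitrary nonnegative parameters, which may depend on the edge, on the step and on $N$.

**Proposition II.3**

*(i) Let $2\le L\le N$. Suppose that a local scheme of depth $K$ returns $P_E\boldsymbol y$ whenever all the blocks of $P_E\boldsymbol y$ have at most $L$ vertices. Then $K\ge K_L-1$. If $L<N$ or $L$ is odd, then $K\ge K_L$.*

*(ii) The minimal depth of a local scheme computing $P_E$ on $\mathbb R^N$ is $N(N-1)/2$ if $N$ is even, and $N(N-1)/2+1$ if $N$ is odd.*

Hence, the single iteration (2) is exactly optimal for all $L\in\{2,\dots,N-1\}$ at once. The required depth is quadratic, although information can cross the chain in $N-1$ steps. Both propositions are proved in Appendix V.

## III. Example and Scope

**Example III.1** *For $N=4$, $C_1=E_1$ and $\boldsymbol y=(84,0,0,288)$, the iterates are as follows.*

| $i$ | $k_i/(k_i+1)$ | $\boldsymbol x^{[i]}$ |
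|---|---|---|
| 1 | 1/2 | (84, 0, 144, 144) |
| 2 | 1/2 | (84, 72, 72, 144) |
| 3 | 2/3 | (84, 72, 120, 96) |
| 4 | 1/2 | (84, 96, 96, 96) |
| 5 | 2/3 | (92, 88, 96, 96) |
| 6 | 3/4 | (92, 94, 90, 96) |
| 7 | 1/2 | (93, 93, 93, 93) |

The first edge becomes violated only when the other three samples have been fully averaged. The correction must then cross the whole signal again. Repeating this delay gives the lower bound of Proposition II.3.

Identity (1) holds on every graph, and for the total variation as well as for order constraints. Factorization over the edges is more selective. Below, a *relaxation* of an operator $P$ is $\mathrm{Id}+\omega(P-\mathrm{Id})$ with $\omega>0$.

**Proposition III.2**

*(i) Let $\Upsilon$ be the edge set of a finite directed acyclic graph in which no edge is implied by the others through transitivity. Let $C$ be the intersection of the half-spaces $\{x_m\ge x_{m'}\}$, $(m,m')\in\Upsilon$. Then $P_C$ is a finite composition of relaxed projections onto these half-spaces if and only if the graph is a disjoint union of directed paths.*

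*(ii) Let $N\ge3$ and $g=\sum_{j=1}^{N-1} w_j|\delta_j|$, with all $w_j>0$. Then $\operatorname{prox}_g$ is not a finite composition of relaxations of operators $\operatorname{prox}_{\gamma|\delta_j|}$, even if $j$, $\gamma>0$ and $\omega$ vary from one factor to the next.*

## IV. Application to Splitting in Depth Estimation

Combining (1) and (3), we obtain, for every $h$ as in (1),

$$\operatorname{prox}_{\iota_{E_1}+\iota_{E_2}+h}=\operatorname{prox}_h\circ\, T_{K_N}\circ\dots\circ T_1. \tag{4}$$

In the stereovision model of [2] with $Q$ labels, each pixel carries a vector $\boldsymbol\theta\in E\cap[0,1]^{N}$, with $N=Q-1$, and a linear cost $\langle\boldsymbol\alpha,\boldsymbol\theta\rangle$. The *minimal splitting* of [2] evaluates $P_{E\cap[0,1]^N}(\boldsymbol\theta-\tau\boldsymbol\alpha)$, where $\tau$ is the step size. The *full splitting* handles the constraints through $P_{E_1}$, $P_{E_2}$ and clipping only.

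By (4), the operators of the full splitting reproduce the iterates of the minimal splitting exactly, with the same sequence of operations at every pixel. For the values $Q=20$ and $Q=50$ used in [2], one projection onto $E$ takes 172 and 1177 steps, respectively, and no local scheme does better in the worst case.

These counts measure the cost of splitting $E$. We do not propose (2) as a faster substitute for PAVA, which needs $O(N)$ operations, against $O(NL^2)$ for (2) when the blocks have at most $L$ vertices.

## V. Appendix – Proofs

A transfer $\varphi$ on the edge $j$ lowers $\delta_j$ by $2\varphi$ and raises $\delta_{j\pm1}$ by $\varphi$. If $\boldsymbol x$ is obtained from $\boldsymbol y$ by transfers, their total on the edge $j$ is $\lambda_j=\sum_{n\le j}(x_n-y_n)$. By the optimality conditions, $\boldsymbol x=P_E\boldsymbol y$ if and only if

$$(\forall j)\qquad \lambda_j\ge0,\quad \delta_j(\boldsymbol x)\le0,\quad \lambda_j\,\delta_j(\boldsymbol x)=0. \tag{5}$$

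### A. Proof of Proposition II.1

A *run* of a set of edges is a maximal subset of consecutive edges. Let $G_\ell=\{j:\delta_j(\boldsymbol x^{[K_\ell]})\ge0\}$.

**Lemma V.1** *For every $\ell\ge1$:*

*(a) every edge that carries a nonzero transfer during the first $K_\ell$ steps belongs to $G_\ell$;*

*(b) every edge violated by $\boldsymbol x^{[K_\ell]}$ lies in a run of $G_\ell$ with at least $\ell$ edges;*

*(c) $G_{\ell-1}\subset G_\ell$, if $\ell\ge2$.*

The proposition follows from this lemma. Since there are only $N-1$ edges, (b) gives $\boldsymbol x^{[K_N]}\in E$. By (a) and (5), $\boldsymbol x^{[K_N]}=P_E\boldsymbol y$, and the later steps do nothing. By (a) and (c), an edge between two blocks of $P_E\boldsymbol y$ belongs to no $G_\ell$ and never carries a transfer. A block with $\ell$ vertices has $\ell-1$ inner edges, so, by (b), none of them is violated after step $K_\ell$. Its values therefore no longer change.

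We prove the lemma by induction. The case $\ell=1$ is clear, as $T_1$ is a projection. Let $\ell\ge2$ and assume the lemma for $\ell-1$. We label the steps $K_{\ell-1},\dots,K_\ell$ by the local times $t=1,\dots,\ell$. The parameter $k_i$ equals $t$ for $t<\ell$ and equals $1$ for $t=\ell$. The steps $t=2,\dots,\ell$ form the current *stage*.

Set $b_j=\delta_j(\boldsymbol x^{[K_{\ell-1}]})$, and let $A$ be the union of the runs of $G_{\ell-1}$ with at least $\ell-1$ edges. By (b), and because the step $t=1$ is a projection,

$$b_j\ge0\ \text{ on } A,\qquad b_j\le0\ \text{ off } A,\qquad b_j=0\ \text{ if } j\in A \text{ is treated at time } 1. \tag{6}$$

*Step 1: an auxiliary process.* We use the lattice of pairs $(j,t)\in\mathbb Z^2$ for which $j-t$ has a fixed parity, chosen so that the edge $j$ is treated at time $t$. All the functions below are defined on this lattice.

The auxiliary process drops the positive part on an edge once this edge has become active, and it keeps the weight $t/(t+1)$ for all $t$. Its cumulated transfer $U(j,t)$ is zero if $t\le1$ or if $j$ is not an edge. Write $F(j,t)=U(j,t)-U(j,t-2)$. For an edge $j$ and $t\ge2$, define recursively

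$$d(j,t)=b_j+U(j-1,t-1)+U(j+1,t-1)-2U(j,t-2),$$

$$F(j,t)=\begin{cases}\frac t{t+1}\,d(j,t)&\text{if } t\ge\tau_j,\\[2pt] 0&\text{if } t<\tau_j.\end{cases}$$

Here, $\tau_j=1$ for $j\in A$. For an edge $j\notin A$, $\tau_j$ is the first $t\ge2$ with $d(j,t)>0$. We set $\tau_j=+\infty$ if there is no such $t$, or if $j$ is not an edge.

Since $b_j\le0$ off $A$, such an edge can only be activated by a transfer on a neighbor:

$$j\notin A,\ \ \tau_j<+\infty\quad\Longrightarrow\quad\min(\tau_{j-1},\tau_{j+1})<\tau_j. \tag{7}$$

*Step 2: a wave inequality.* As in the classical reduction of the Euler–Poisson–Darboux equation to the wave equation, set $Z(j,t)=(t+1)U(j,t)$. Its second difference in time is

$$\begin{aligned}u(j,t)&=Z(j,t)-2Z(j,t-2)+Z(j,t-4)\\&=(t+1)F(j,t)-(t-3)F(j,t-2).\end{aligned} \tag{8}$$

Let $\square f(j,t)=f(j,t)+f(j,t-2)-f(j-1,t-1)-f(j+1,t-1)$. We call the point $(j,t)$ *free* if $t>\tau_j$. We claim that

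$$\square u\ge0\ \text{ at free points},\qquad u\ge0\ \text{ at all other points}. \tag{9}$$

The second assertion holds because $u=0$ if $t\le1$ or $t<\tau_j$, whereas $u=t\,d(j,t)>0$ if $t=\tau_j\ge2$.

For the first one, let $j$ be an edge and set $r(j,t)=\square Z(j,t)-t\,b_j$. Substituting the definition of $d$ gives

$$r(j,t)=\begin{cases}(t+1)F(j,t)-t\,d(j,t)&\text{if } t\ge2,\\ -t\,b_j&\text{if } t\le1.\end{cases}$$

Let $(j,t)$ be free. We use (6) in two cases.

- If $j\in A$, then $t\ge2$. Moreover, $r(j,s)=0$ for $s\ge0$, and $r(j,s)\ge0$ for $s<0$.
- If $j\notin A$, then $t\ge\tau_j+2\ge4$ by parity. Moreover, $r(j,s)=0$ for $s\ge\tau_j$, and $r(j,s)\ge0$ for $0\le s<\tau_j$.

In both cases,

$$\square u(j,t)=r(j,t)-2r(j,t-2)+r(j,t-4)=r(j,t-4)\ge0 .$$

*Step 3: $u\ge0$ up to time $\ell+1$.* The wave equation has no maximum principle in general. One holds here for a limited time, because the runs of $A$ are long.

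We use the coordinates $\alpha=t+j$ and $\beta=t-j$, ordered componentwise. Let $\mathcal C(P)$ be the set of lattice points less than or equal to $P$. In these coordinates, $\square$ is a mixed difference. Since $u=0$ for $t\le1$, telescoping gives the finite sum

$$u(P)=\sum_{P'\in\mathcal C(P)}\square u(P'). \tag{10}$$

Fix $P$ with time $t_P\le\ell+1$. Consider the non-free points of $\mathcal C(P)$ with time at least $2$. If there are none, then $u(P)\ge0$ by (9) and (10).

Otherwise, let $B_1,\dots,B_m$ be the maximal ones, with $B_\nu=(j_\nu,t_\nu)$. We number them so that $\alpha_\nu$ increases and $\beta_\nu$ decreases, both strictly. Since $\tau_{j_\nu}\ge t_\nu\ge2$, we have $j_\nu\notin A$.

Let $M_\nu$ be the point with coordinates $(\alpha_\nu,\beta_{\nu+1})$, so that $\mathcal C(M_\nu)=\mathcal C(B_\nu)\cap\mathcal C(B_{\nu+1})$. The cones $\mathcal C(B_\nu)$ containing a given point have consecutive indices. Hence, by inclusion–exclusion and (10),

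$$u(P)-\sum_{\nu=1}^m u(B_\nu)+\sum_{\nu=1}^{m-1}u(M_\nu)=\sum_{P'\in\mathcal C(P)\setminus\bigcup_\nu\mathcal C(B_\nu)}\square u(P').$$

Every point in the last sum is free or has time at most $1$, so this sum is nonnegative. As $u(B_\nu)\ge0$, it suffices to show that $u(M_\nu)=0$. Writing $M_\nu=(j_*,t_*)$, we have

$$j_\nu<j_*<j_{\nu+1},\qquad t_*<\min(t_\nu,t_{\nu+1}),\qquad t_*\le t_P-(j_{\nu+1}-j_\nu).$$

The last inequality follows from $2t_P\ge\alpha_{\nu+1}+\beta_\nu$ and $2t_*=\alpha_\nu+\beta_{\nu+1}$. There are two cases.

- Suppose that $A$ meets $]j_\nu,j_{\nu+1}[$. Then this interval contains a whole run of $A$, so $j_{\nu+1}-j_\nu\ge\ell$. Thus $t_*\le1$ and $u(M_\nu)=0$.
- Otherwise, choose an integer $j\in\,]j_\nu,j_{\nu+1}[$ with minimal $\tau_j$. If $\tau_j\le t_*$, then (7) forces $\tau_{j_\nu}<t_*$ or $\tau_{j_{\nu+1}}<t_*$. This is impossible, as $B_\nu$ and $B_{\nu+1}$ are not free. Thus $\tau_{j_*}>t_*$ and $u(M_\nu)=0$.

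This proves that $u(P)\ge0$.

*Step 4: proof of (a) and (c).* We have $F(j,t-2)=0$ for $t\le3$. So (8) and Step 3 give, by induction on $t$, that $F\ge0$ up to time $\ell+1$. Therefore, for every edge $j$,

$$F(j,t)=\tfrac t{t+1}\,d(j,t)^+,\qquad 2\le t\le\ell+1.$$

Consequently, the auxiliary process coincides with iteration (2) up to time $\ell-1$. At time $\ell$, iteration (2) transfers $d(j,\ell)^+/2$.

Let $b_j'=\delta_j(\boldsymbol x^{[K_\ell]})$ and $A'=\{j:\tau_j\le\ell\}\supset A$. We show that $b'_j\ge0$ for $j\in A'$. If $j$ is treated at time $\ell$, then $d(j,\ell)\ge0$, so $b'_j=0$.

Otherwise, $j$ is treated at time $\ell-1$, and $\tau_j\le\ell-1$. Let $\rho$ be the value of $\delta_j$ just after this time. Then

$$(\ell-1)\rho=-(\ell-2)F(j,\ell-1).$$

For $\ell\ge3$, this follows from $\rho=d(j,\ell-1)-2F(j,\ell-1)$. For $\ell=2$, it follows from (6). Let $\sigma$ be the sum of $d(j',\ell)^+$ over the edges $j'=j\pm1$. Then

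$$b_j'=\rho+\frac\sigma2,\qquad d(j,\ell+1)=\rho+\frac{\ell}{\ell+1}\,\sigma .$$

By Step 3 and (8),

$$0\le u(j,\ell+1)=(\ell+1)\,d(j,\ell+1)+(\ell-1)\rho=2\ell\,b_j'.$$

Finally, an edge outside $A'$ carries no transfer during the stage, so that $b_j'\ge b_j$. Hence $G_{\ell-1}\cup A'\subset G_\ell$, which proves (a) and (c).

*Step 5: proof of (b).* Let $b'_{j_0}>0$, and let $J$ be the run of $G_\ell$ containing $j_0$. One of $j_0-1$, $j_0$, $j_0+1$ belongs to $A'$, since otherwise $b'_{j_0}=b_{j_0}\le0$. So $J$ meets $A'$. By repeated use of (7), $J$ meets $A$, and therefore contains a run of $A$.

Suppose that $J$ has fewer than $\ell$ edges. Then $J=\{a+1,\dots,a+\ell-1\}$ is a run of $A$, and $a,a+\ell\notin A'$. Let $(e_j)$ be the solution of

$$e_a=e_{a+\ell}=0,\qquad e_{j-1}-2e_j+e_{j+1}=b_j\quad(j\in J),$$

extended to $\mathbb Z$ so as to be odd about $a$ and $2\ell$-periodic. For $a\le j\le a+\ell$, set $V(j,t)=(t+1)\big(e_j+U(j,t)\big)$.

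For $j\in J$ and $t\ge1$, we have $\square V=r=0$. Moreover, $V(j,-1)=0$, $V(j,0)=e_j$, and $V$ vanishes at $j=a$ and $j=a+\ell$ up to time $\ell$. The function $\sum_{s=0}^te_{j-t+2s}$ satisfies the same recursion and the same conditions. Therefore,

$$V(j,\ell-1)=\sum_{s=0}^{\ell-1}e_{j-\ell+1+2s}=0,$$

because the sum runs over all the residues of one parity modulo $2\ell$, and $e$ is odd about $a$.

Thus $U(j,\ell-1)=-e_j$. On the edges of $J$ of the other parity, we get $d(j,\ell)=-2\big(e_j+U(j,\ell-2)\big)$. This number is nonnegative by Step 4, and the last step transfers half of it. The total transfer of the stage is therefore $-e_j$ for every $j\in\{a,\dots,a+\ell\}$. It follows that

$$b'_j=b_j-e_{j-1}+2e_j-e_{j+1}=0\qquad(j\in J),$$

which contradicts $b'_{j_0}>0$. ∎

### B. Proof of Proposition II.3

*(i)* Let $I=\{p,\dots,q\}$ have $\ell$ vertices, with $2\le\ell\le L$. We say that $\boldsymbol y$ is *adapted* to $I$ if $I$ is the only block of $P_E\boldsymbol y$ with more than one vertex, and the multipliers in (5) satisfy $\lambda_j>0$ for $p\le j<q$.

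On such an input, the transfers of the scheme are nonnegative and add up to $(\lambda_j)$. So only the edges $p,\dots,q-1$ are used. Let $t^-(\boldsymbol y)$ and $t^+(\boldsymbol y)$ be the last steps with a nonzero transfer on the edges $p$ and $q-1$, respectively.

We claim that, if $\ell<L$ and $q<N$, there exists $\boldsymbol y'$ adapted to $I\cup\{q+1\}$ such that

$$t^-(\boldsymbol y')\ge t^+(\boldsymbol y)+\ell. \tag{11}$$

Let $\bar y$ be the value of $P_E\boldsymbol y$ on $I$, let $t=t^+(\boldsymbol y)$, and let $\eta>0$ be the transfer on the edge $q-1$ at step $t$. The value $x_q$ decreases to $\bar y$ along the steps. Hence $x_q\ge\bar y+\eta$ at the beginning of each of the steps $1,\dots,t$.

Choose $\varepsilon\in\,]0,\eta[$, with $\bar y+\varepsilon<y_{p-1}$ if $p>1$. Define $\boldsymbol y'$ from $\boldsymbol y$ by raising $y_{q+1}$ to $\bar y+\varepsilon$. By (5), $P_E\boldsymbol y'$ equals $\bar y+\varepsilon/(\ell+1)$ on $I\cup\{q+1\}$ and equals $\boldsymbol y$ elsewhere, with multipliers

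$$\lambda'_j=\lambda_j+\frac{(j-p+1)\,\varepsilon}{\ell+1},\qquad p\le j\le q.$$

In particular, $\boldsymbol y'$ is adapted to $I\cup\{q+1\}$.

By induction on the steps, the executions on $\boldsymbol y$ and $\boldsymbol y'$ make the same transfers up to step $t$, because the edges containing the vertex $q+1$ are not violated at the beginning of these steps. Afterwards, a discrepancy travels by at most one vertex per step. So, after step $t+s$, the two executions agree on all the vertices $n\le q-s$. Their transfers on the edge $p$ thus agree up to step $t+\ell-1$. Since $\lambda'_p>\lambda_p$, the execution on $\boldsymbol y'$ must use this edge later, which proves (11).

The symmetry $\boldsymbol x\mapsto(-x_N,\dots,-x_1)$ gives the same claim for an extension to the left, with $t^-$ and $t^+$ exchanged.

Now start from an input adapted to $\{j,j+1\}$, for which $t^-=t^+=t_0\ge1$. Extend it $L-2$ times, on alternate sides. Provided that the intervals stay in $\{1,\dots,N\}$, we obtain

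$$K\ge t_0+2+3+\dots+(L-1)=K_L+t_0-2 .$$

Any final interval $\{n,\dots,n+L-1\}\subset\{1,\dots,N\}$ can be reached in this way, from $j=n+\lfloor (L-2)/2\rfloor$ and from $j=n+\lceil (L-2)/2\rceil$. This gives $K\ge K_L-1$.

If $L<N$ or $L$ is odd, two adjacent starting edges are available. One of them is not in $J_1$, and for this one $t_0\ge2$. This gives $K\ge K_L$.

*(ii)* The lower bounds follow from (i). The upper bound is (3) for odd $N$, and it is obvious for $N=2$.

For even $N\ge4$, we save one step in the last stage. We use the following theorem of Micchelli and Willoughby [10]: if $W$ is a symmetric, entrywise nonnegative matrix with eigenvalues $\mu_1\le\dots\le\mu_n$, then every product $(W-\mu_1\mathrm{Id})\cdots(W-\mu_s\mathrm{Id})$, $1\le s\le n$, is entrywise nonnegative.

Run $K_{N-1}$ steps of (2), with $C_1$ chosen so that the last one is $P_{E_1}$. If no edge is violated, then Lemma V.1(a) and (5) show that $P_E\boldsymbol y$ has been reached, and further steps do nothing. Otherwise, by Lemma V.1(b), all the $\delta_j$ are nonnegative, and those of the odd edges are zero.

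Let $n=N/2-1$, let $\boldsymbol v=(\delta_2,\delta_4,\dots,\delta_{N-2})$, and let $W$ be half the adjacency matrix of the path with $n$ vertices. Its eigenvalues are smaller than $1$. For $s=1,\dots,n$, transfer $\delta_j^+/(1-\mu_s)$ on the even edges, then apply $P_{E_1}$. If $\boldsymbol v\ge0$, this pair of steps brings the odd differences back to zero and replaces $\boldsymbol v$ by

$$\frac{(W-\mu_s\mathrm{Id})\,\boldsymbol v}{1-\mu_s}.$$

By the quoted theorem, $\boldsymbol v$ stays nonnegative. By the Cayley–Hamilton theorem, it is zero at the end. The output is constant and is obtained by nonnegative transfers, so it is $P_E\boldsymbol y$ by (5). The depth is $K_{N-1}+2n=N(N-1)/2$. ∎

### C. Proof of Proposition III.2

*(i)* For a disjoint union of directed paths, apply (3) on each path, and write each $T_i$ as a composition over its disjoint edges.

Otherwise, two edges share their tail or their head. Their outer normals $\boldsymbol a$ and $\boldsymbol a'$ are linearly independent and satisfy $\langle\boldsymbol a,\boldsymbol a'\rangle>0$. By acyclicity and the absence of implied edges, no other directed path joins two of the three vertices involved. Contracting the two edges thus leaves an acyclic graph. So there exists $\boldsymbol z\in C$ at which exactly these two constraints are active.

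Suppose that a factorization exists. All the factors are continuous and fix $\boldsymbol z$. Hence, for inputs close to $\boldsymbol z$, only the factors associated with $\boldsymbol a$ or $\boldsymbol a'$ can act. At least one such factor must occur, and we may assume that the first one is associated with $\boldsymbol a$.

Take $\boldsymbol y=\boldsymbol z+\varepsilon\boldsymbol a'$ with $\varepsilon>0$ small, so that $P_C\boldsymbol y=\boldsymbol y-\varepsilon\boldsymbol a'$. This input violates the constraint associated with $\boldsymbol a$. The output is therefore $\boldsymbol y-s\boldsymbol a-s'\boldsymbol a'$ with $s>0$, which contradicts the linear independence.

*(ii)* Suppose that a factorization exists. A factor on the edge $j$ transfers $\omega\delta_j/2$, clipped to $[-c,c]$, where we call $c=\omega\gamma$ its *capacity*. The optimality conditions for $\boldsymbol x=\operatorname{prox}_g\boldsymbol y$ read $\lambda_j\in w_j\,\partial|\cdot|(\delta_j(\boldsymbol x))$.

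Taking all the $\delta_j(\boldsymbol y)$ very large shows that the capacities on the edge $j$ add up to $w_j$. Consequently, whenever $\lambda_j=\pm w_j$, every factor on this edge transfers its full capacity, with that sign.

Let $j$ be the edge whose last factor comes first. Fix $\boldsymbol x$ with $\delta_j(\boldsymbol x)=0$ and all the other differences positive. For $s\in[-w_j,w_j]$, let $\boldsymbol y(s)$ be the signal that leads to $\boldsymbol x$ with total transfers $\lambda_j=s$ and $\lambda_{j'}=w_{j'}$ for $j'\ne j$. Then $\operatorname{prox}_g\boldsymbol y(s)=\boldsymbol x$.

The transfer made by the last factor on the edge $j$ is continuous in $s$ and has opposite signs at $s=\pm w_j$. For some $s$ it vanishes, which means that $\delta_j=0$ at this moment. Afterwards, the edge $j$ is no longer treated, all the transfers are positive, and at least one of them occurs on a neighboring edge. So $\delta_j>0$ at the end, a contradiction. ∎
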